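# A SHORT PROOF OF WELLNER'S MARTINGALE INEQUALITY FOR THE EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

Wellner's inequality for the weighted uniform empirical process is derived, with its original constants, from Doob's inequality and two calculations with a single observation. The weight $q$ is continuous, symmetric and nondecreasing on $[0,\frac12]$, with $q^{-2}$ integrable. The argument also gives a law of the iterated logarithm for these weights.

**1. Introduction.** Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$, write $I$ for the identity function, and set

$$U_n(t)=n^{-1/2}\sum_{i=1}^n\bigl(1_{[\xi_i\le t]}-t\bigr),\qquad 0\le t\le 1 .$$

The weights considered here form the class $\mathscr Q$ of continuous functions $q$ on $[0,1]$ that are positive on $(0,1)$, symmetric about $\frac12$ and nondecreasing on $[0,\frac12]$, with $\int_0^1q^{-2}\,dI<\infty$. For $q\in\mathscr Q$ and $0<\theta\le\frac12$, Wellner [14] bounded the tail of $\sup_{0<t\le\theta}|U_n(t)|/q(t)$ by a truncated first moment of a single normalized i.i.d. sum $T_n$.

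The purpose of this note is to give a short proof of that bound, Theorem 1 below. The proof in [14] starts from the martingale $U_n/(1-I)$, restricts it to a dyadic grid, forms a martingale transform, and applies a lemma of Shorack and Smythe [12] and a variant of Doob's inequality. The grid is then refined. This requires approximating the supremum, identifying the limit of the transforms as $T_n$, and a uniform integrability argument. We start instead from $T_n$ and take its conditional expectations, which form a martingale automatically. An exact identity shows that $U_n/q$ is this martingale minus an average of its earlier values. No grid or passage to the limit is needed, nor the martingale property of $U_n/(1-I)$.

Theorem 1 can also be assembled from later results on counting processes. That route uses the compensator of the empirical df, the martingale property and isometry of stochastic integrals, the integral representation of $U_n/(1-I)$ (see [13]), and the integration by parts bound of Gill [4]. Lemmas 1 and 2 replace these four results by a few lines of calculus. The gain is in length and prerequisites, not in the underlying mechanism: as in [14], one factor of two comes from monotonicity of the weight and the other from Doob's inequality. Remark 1 gives the antecedents of each lemma.

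Section 3, which is not needed for Theorem 1, uses the same identity to prove the law of the iterated logarithm of [14] for every $q\in\mathscr Q$.

**2. The inequality.** The only result quoted in this section is Doob's inequality: if $X$ is a nonnegative right-continuous submartingale on $[0,\theta]$ and $\lambda>0$, then $\lambda P(\sup X\ge\lambda)\le EX(\theta)$.

Fix $q\in\mathscr Q$ and $\theta\in(0,\frac12]$, and put

$$f=q^{-1}1_{(0,\theta]},\qquad h(t)=\int_0^t\frac{f}{1-I}\,dI,\qquad Y_i=f(\xi_i)-h(\xi_i),\qquad T_n=n^{-1/2}\sum_{i=1}^nY_i .$$

These $Y_i$ and $T_n$ are the variables of [14]. For $0\le t\le\theta$ let

$$M_n(t)=n^{-1/2}\sum_{i=1}^n\bigl\{f(\xi_i)1_{[\xi_i\le t]}-h(\xi_i\wedge t)\bigr\}.$$

The paths of $M_n$ are bounded and right-continuous, and $M_n(\theta)=T_n$. Let $\mathscr F_t=\sigma(\xi_i1_{[\xi_i\le t]},\,i\ge1)$ be the filtration that reveals the observations in $(0,t]$.

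LEMMA 1. *$EY_i=0$, $EY_i^2=\int_0^\theta q^{-2}\,dI$, and $M_n(t)=E(T_n\mid\mathscr F_t)$ for $0\le t\le\theta$.*

PROOF. The function $h$ is absolutely continuous on $[0,1]$, with $h(0)=0$ and $(1-I)h'=f$ a.e. Hence, a.e.,

$$f-h=[(1-I)h]',\qquad (f-h)^2=f^2-[(1-I)h^2]' .$$

Integrating over $(0,1)$ gives the two moments. Integrating the first equation over $(t,1)$ gives $E(Y_i\mid\xi_i>t)=-h(t)$. By independence, $E(Y_i\mid\mathscr F_t)$ therefore equals $Y_i$ on $[\xi_i\le t]$ and $-h(t)$ on $[\xi_i>t]$. This is the $i$th summand of $M_n(t)$. □

LEMMA 2. *For each $t\in(0,\theta]$ there is a probability measure $\pi_t$ on $[0,t]$ such that*

$$\frac{U_n(t)}{q(t)}=M_n(t)-\int M_n\,d\pi_t . \tag{1}$$

PROOF. The function $r=q/(1-I)$ is continuous and nondecreasing on $[0,t]$. Let $\pi_t$ be the law on $[0,t]$ with df $r/r(t)$, so that

$$f(u)\,\pi_t[0,u)=\frac1{r(t)(1-u)},\qquad 0<u\le t .$$

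Both sides of (1) are normalized sums over the observations, so we may take $n=1$ and $\xi_1=x$. For $0\le s\le t$,

$$M_1(t)-M_1(s)=f(x)1_{[s<x\le t]}-\int_0^{x\wedge t}\frac{f(u)1_{[s<u]}}{1-u}\,du .$$

By Fubini's theorem, the $\pi_t(ds)$-integral of this is

$$\frac1{r(t)}\left\{\frac{1_{[x\le t]}}{1-x}-\int_0^{x\wedge t}\frac{du}{(1-u)^2}\right\}=\frac1{r(t)}\cdot\frac{1_{[x\le t]}-t}{1-t}=\frac{U_1(t)}{q(t)} .\qquad\square$$

THEOREM 1 (Wellner). *If $q\in\mathscr Q$, $0<\theta\le\frac12$, $n\ge1$ and $\lambda>0$, then*

$$P\left(\sup_{0<t\le\theta}\frac{|U_n(t)|}{q(t)}\ge4\lambda\right)\le\lambda^{-1}E(|T_n|-\lambda)^+\le\lambda^{-1}E\bigl(|T_n|1_{[|T_n|\ge\lambda]}\bigr). \tag{2}$$

*The summands $Y_i$ of $T_n$ are i.i.d. with mean $0$ and variance $\int_0^\theta q^{-2}\,dI$.*

PROOF. By (1), $\sup|U_n|/q\le2\sup|M_n|$ on $(0,\theta]$. So on the event in (2) the process $X=(|M_n|-\lambda)^+$ has supremum at least $\lambda$. By Lemma 1 and convexity, $X$ is a submartingale with $X(\theta)=(|T_n|-\lambda)^+$, and Doob's inequality gives the first bound. The second is immediate, and the moments are in Lemma 1. □

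REMARK 1. The content of Lemma 1 is known in survival analysis. There $M_n$ is the integral of $f$ against the counting process martingale, and $f\mapsto f-h$ is the isometry studied by Ritov and Wellner [11] and Efron and Johnstone [2]; see also Section 8 of [8]. Lemma 2 is the continuous counterpart of the summation by parts in [12] and [14]. The bound by $2\sup|M_n|$ that it yields is of the type proved for semimartingales in [4], and a multivariate relative appears in [1]. Applying Doob's inequality to $(|M_n|-\lambda)^+$ is a standard device.

REMARK 2. The proof works for any $\theta<1$ and any $q$ such that $q/(1-I)$ is continuous and nondecreasing on $[0,\theta]$, $q>0$ on $(0,\theta]$, and $\int_0^\theta q^{-2}\,dI<\infty$. This covers $q\equiv1$ with $\theta$ near $1$, the case used in [14] to obtain an exponential bound.

The middle term of (2) gives the following version of the Pyke–Shorack inequality [10]. Its constant $4$ improves on the $16$ deduced in [14], though not on the constant $1$ that follows from the Birnbaum–Marshall inequality.

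COROLLARY 1. *If $q\in\mathscr Q$, $0<\theta\le\frac12$ and $\lambda>0$, then*

$$P\left(\sup_{0<t\le\theta}\frac{|U_n(t)|}{q(t)}\ge\lambda\right)\le4\lambda^{-2}\int_0^\theta q^{-2}\,dI .$$

PROOF. Apply (2) at $\lambda/4$ and use $(|x|-\lambda/4)^+\le x^2/\lambda$. □

**3. A law of the iterated logarithm for $U_n$.** Write $\rho$ for the uniform metric, $\rho_q(x,y)=\sup_{0<t<1}|x(t)-y(t)|/q(t)$, and $b_n=(2\log\log(n\vee3))^{1/2}$. Let $\mathbb B$ be the set of absolutely continuous $g$ on $[0,1]$ with $g(0)=g(1)=0$ and $\int_0^1(g')^2\,dI\le1$. By a theorem of Finkelstein [3], the sequence $U_n/b_n$ is a.s. relatively $\rho$-compact with limit set $\mathbb B$.

Wellner [14] deduced the same conclusion for $\rho_q$ when $q\in\mathscr Q$ and $q^{-2-\delta}$ is integrable for some $\delta>0$. He used a Berry–Esseen bound, a geometric subsequence and Skorohod's inequality. Since (1) holds path by path, and one filtration serves for all $n$, we can instead transfer the classical law for $T_n$ directly, with no extra integrability. The result is contained in a theorem of James [7].

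We quote two facts about the partial sums $S_n$ of independent rv's $X_n$.

(a) (Hartman and Wintner [5].) If the $X_n$ are i.i.d. with mean $0$ and finite variance $\sigma^2$, then $\limsup|S_n|/(n^{1/2}b_n)=\sigma$ a.s.

(b) (Hoffmann-Jørgensen [6]; see also Chapter 6 of [9].) If $0<a_n\uparrow\infty$, $\sup|S_n|/a_n<\infty$ a.s. and $E\sup|X_n|/a_n<\infty$, then $E\sup|S_n|/a_n<\infty$.

THEOREM 2. *For every $q\in\mathscr Q$, the sequence $U_n/b_n$ is a.s. relatively $\rho_q$-compact with limit set $\mathbb B$.*

PROOF. Fix $\theta\in(0,\frac12]$, and put $\sigma_\theta^2=\int_0^\theta q^{-2}\,dI$ and $Z_N=\sup_{n\ge N}|T_n|/b_n$. By (a), $Z_N\downarrow\sigma_\theta$ a.s. For $x>0$,

$$P\bigl(\sup_n n^{-1/2}|Y_n|>x\bigr)\le\sum_{n\ge1}P(Y_1^2>nx^2)\le\sigma_\theta^2/x^2 .$$

So (b), with $a_n=n^{1/2}b_n$, gives $EZ_1<\infty$. Hence $EZ_N\to\sigma_\theta$.

By Lemma 1, a.s. $|M_n(t)|/b_n\le E(Z_N\mid\mathscr F_t)$ for all $n\ge N$ and all $t$ in a countable dense subset of $[0,\theta]$ containing $\theta$. Doob's inequality on that set, right-continuity of the $M_n$, and (1) give, for $\varepsilon>0$,

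$$P\left(\sup_{n\ge N}\,\sup_{0<t\le\theta}\frac{|U_n(t)|}{q(t)b_n}>2\varepsilon\right)\le\varepsilon^{-1}EZ_N .$$

Thus $L_\theta=\limsup_n\sup_{0<t\le\theta}|U_n(t)|/(q(t)b_n)$ satisfies $P(L_\theta>2\varepsilon)\le\sigma_\theta/\varepsilon$. Since $L_\theta$ is monotone in $\theta$ and $\sigma_\theta\to0$, we have $L_\theta\to0$ a.s. as $\theta\to0$. Replacing $\xi_i$ by $1-\xi_i$ gives the same for the corresponding quantity $L'_\theta$ on $[1-\theta,1)$.

For $g\in\mathbb B$ and $0<t\le\theta$, the Cauchy–Schwarz inequality and monotonicity of $q$ give $|g(t)|/q(t)\le t^{1/2}/q(t)\le\sigma_\theta$, and the same bound holds at $1-t$. Also $q\ge q(\theta)$ on $[\theta,1-\theta]$. So along any subsequence on which $\rho(U_n/b_n,g)\to0$,

$$\limsup\rho_q(U_n/b_n,g)\le L_\theta+L'_\theta+\sigma_\theta .$$

Letting $\theta\to0$ shows that the subsequence converges to $g$ in $\rho_q$. Conversely, $\rho_q$-convergence implies $\rho$-convergence because $q$ is bounded. Finkelstein's theorem now completes the proof. □
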